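# ON THE EXACT RANGE OF CAPACITY AND DEFICIENCY IN EXPERIMENTS WITH A FINITE PARAMETER SET

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $n$ we determine all pairs (Shannon capacity, deficiency with respect to complete information) which occur among experiments with $n$ parameters. This is the exact, non-asymptotic form of a theorem of Krob and v. Weizsäcker on the equality of the corresponding exponential rates. As a consequence we find all possible pairs of rates when the parameter set grows. For the capacity of any other concave functional we obtain the asymptotically best lower bound for its gap in terms of the deficiency.

## 1 Introduction

The distance of an experiment $\mathcal E$ with $n$ parameters from complete information can be expressed by the gap $\log n-C(\mathcal E)$, where $C$ is the Shannon capacity. It can also be expressed by the deficiency $\delta$, which is twice the minimax probability of error $\varepsilon$. J. Krob and H. v. Weizsäcker ([7], corollary 5.6) proved that the two numbers have the same exponential rate along every sequence of experiments which has a fixed parameter set and tends to complete information. They asked whether the two are also close on a finer scale.

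Our main result describes their relation completely. Write $1/(1-\varepsilon)=m-\sigma$ with an integer $m$ and $0\le\sigma<1$. Then the capacities of the experiments with $n$ parameters and minimax error $\varepsilon$ fill exactly the interval

$$\log n+(1-\varepsilon)\log(1-\varepsilon)+\varepsilon\log\frac{\varepsilon}{n-1}\ \le\ C\ \le\ \log\big(n-m+\Phi(\sigma)\big).$$

Here $\Phi$ is an explicit function which depends neither on $n$ nor on $m$. The left end is Fano's bound, and our contribution is the right end. For $\delta\le0.804$ it equals $\log(n-2+2^{1-\delta})$.

The closest earlier results concern the equivocation and the Bayes error under one and the same prior. Their joint range was found by V.A. Kovalevsky [6], by D.L. Tebbe and S.J. Dwyer [11] and by M. Feder and N. Merhav [2]; see [8] for Rényi entropies. This settles our problem for symmetric dichotomies, where the erasure channel is extremal (cf. [4], [3]). In general, however, capacity and deficiency are attained at two different priors, and we know of no earlier solution. Even for $n=2$ the symmetric erasure channel turns out not to be extremal when $0.403\le\varepsilon<1/2$. A second line of work treats product experiments, for which many information measures are known to converge at the Chernoff rate ([12], [5], [14], [10]). We assume no product structure.

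Section 2 contains the definitions and the experiments which will be extremal. Section 3 provides the inequalities for concave functions which we need. Section 4 sharpens theorem 5.5 of [7] for general functionals and removes its hypothesis on the location of the maximum. The main theorem and its consequences are in section 5.

**Notations.** An experiment $\mathcal E=\{P_1,\dots,P_n\}$ consists of $n\ge2$ probability measures on an arbitrary measurable space. Their densities with respect to $\nu=\sum P_i$ are $p_1,\dots,p_n$. The simplex of priors is $Prob_n$ and its vertices are $e_1,\dots,e_n$. For $v\in\mathbb R^n_+$ we put $\|v\|=\sum v_i$, and $v_S$ arises from $v$ by replacing the coordinates outside the set $S$ by $0$. Vectors are ordered coordinatewise. Logarithms are natural.

## 2 Capacity and deficiency

A bounded measurable function $f\ge0$ on $Prob_n$ is identified with its positively homogeneous extension to $\mathbb R^n_+$. The two main examples, which we use for vectors of any length, are

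$$h(v)=\|v\|\log\|v\|-\sum_i v_i\log v_i,\qquad b(v)=\|v\|-\max_i v_i .$$

**Definition 2.1** *For $w\in\mathbb R^n_+$ the $f$-similarity is*
$$H_f(\mathcal E,w)=\int f(w_1p_1,\dots,w_np_n)\,d\nu .$$
*For continuous $f$ put*
$$M_f=\max_{\lambda\in Prob_n}f(\lambda),\qquad C_f(\mathcal E)=\max_{\lambda\in Prob_n}\big(f(\lambda)-H_f(\mathcal E,\lambda)\big).$$
*The **Shannon capacity** is $C=C_h$, and the **minimax error** is $\varepsilon(\mathcal E)=\max_{\lambda\in Prob_n}H_b(\mathcal E,\lambda)$.*

For a prior $\lambda$ the number $H_f(\mathcal E,\lambda)$ is the expected value of $f$ at the posterior. Thus $H_h$ is the equivocation and $H_b$ is the Bayes error. One has $0\le\varepsilon(\mathcal E)\le1-1/n$, and the deficiency with respect to complete information is $\delta=2\varepsilon(\mathcal E)$ ([13], p. 255; [7], example 2.5).

**Remark 2.2** If $f\ge0$ is concave, then its extension is superadditive and therefore monotone. Hence $H_f(\mathcal E,w)$ is monotone and homogeneous in $w$. The entropy also satisfies the grouping identity
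$$h(v_{T\cup\{i\}})=h(v_T)+h(\|v_T\|,v_i)\qquad(i\notin T).\tag{1}$$

It is convenient to drop the normalization of the prior. Put $\varphi(x)=1-x+x\log x\ge0$.

**Lemma 2.3** *The number $D(\mathcal E)=n-e^{C(\mathcal E)}$ satisfies*
$$D(\mathcal E)=\min_{w\in\mathbb R^n_+}\Big(\sum_i\varphi(w_i)+H_h(\mathcal E,w)\Big).\tag{2}$$
*Neither $D(\mathcal E)$ nor $\varepsilon(\mathcal E)$ changes if one adds a parameter whose measure is singular to all the others.*

Proof: Let $w=t\lambda$ with $\lambda\in Prob_n$, and let $I=h(\lambda)-H_h(\mathcal E,\lambda)$. The expression in (2) equals $n-t+t\log t-tI$. Its minimum over $t\ge0$ is $n-e^I$, which gives (2). The second assertion holds because $H_h$ and $H_b$ do not depend on the weight of the new parameter. *q.e.d.*

**Example 2.4** Let $0\le\varepsilon\le1-1/n$. In the symmetric experiment $\mathcal S_\varepsilon$ on $\{1,\dots,n\}$ the measure $P_i$ gives mass $1-\varepsilon$ to $i$ and mass $\varepsilon/(n-1)$ to each other point. Its minimax error is $\varepsilon$ and its capacity is
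$$C_-(n,\varepsilon)=\log n-h(\varepsilon,1-\varepsilon)-\varepsilon\log(n-1).$$
As a function of $\varepsilon$ this decreases strictly from $\log n$ to $0$.

**Example 2.5** Let $m\ge2$ and $\eta\in\mathbb R^m_+$ with $\sigma=\|\eta\|<1$. Let $Q$ be the distribution $(1-\sigma,\eta_1,\dots,\eta_m)$ on $\{0,1,\dots,m\}$. The **exclusion experiment** $\mathcal X_\eta$ consists of the measures $P_i=Q(\,\cdot\mid x\ne i)$, $1\le i\le m$. If $w_i=(1-\eta_i)v_i$, then by (1)
$$H_h(\mathcal X_\eta,w)=h(v)-\sum_i\eta_i\,h(\|v\|-v_i,v_i).\tag{3}$$
Moreover, with $r=m-\sigma$,
$$\varepsilon(\mathcal X_\eta)=1-1/r.\tag{4}$$
To see this put $\mu_i=1-\eta_i$ and write a prior as $\lambda_i=\mu_iv_i$, numbered so that $v_1\ge v_2\ge\dots\ge v_m$. The Bayes rule is correct with probability $s=\mu_1v_1+(1-\mu_1)v_2$. Since $1=\sum\mu_iv_i\le\mu_1v_1+(r-\mu_1)v_2$, we get $rs-1\ge(r-1)\mu_1(v_1-v_2)\ge0$. The choice $v_i=1/r$ gives $s=1/r$.

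**Definition 2.6** *For $0\le\sigma<1$ let*
$$\Phi_m(\sigma)=\max\{e^{C(\mathcal X_\eta)}:\eta\in\mathbb R^m_+,\ \|\eta\|=\sigma\},\qquad \Phi=\Phi_2 .$$

**Remark 2.7** Clearly $\Phi_m(0)=1$. Let $\sigma>0$. For $\eta=(\sigma/2,\sigma/2)$ one obtains a binary erasure channel, and for $\eta=(\sigma,0)$ a Z-channel. By the standard formulas their values of $e^C$ are
$$2^{\sigma/(2-\sigma)}\qquad\text{and}\qquad 1+\sigma(1-\sigma)^{(1-\sigma)/\sigma},$$
respectively. Appending zeros to $\eta$ only adds parameters. Hence $\Phi_m(\sigma)\ge\Phi(\sigma)\ge2^{\sigma/(2-\sigma)}$.

## 3 Some inequalities for concave functions

The first proposition cuts each posterior distribution into uniform layers. This idea underlies [6], [11] and [2]. We carry it out for a least favourable prior and then evaluate the result at arbitrary other weights.

**Proposition 3.1** *Let $r=1/(1-\varepsilon(\mathcal E))$. There is a random nonempty set $S\subset\{1,\dots,n\}$ with $\mathbb E|S|=r$ which has the following property. Put $\mu_i=\Pr(i\in S)$. Given $w\in\mathbb R^n_+$, let $v_i=w_i/\mu_i$ if $\mu_i>0$ and $v_i=0$ otherwise. Then for every concave $f\ge0$*
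$$H_f(\mathcal E,w)\ge\mathbb E f(v_S).$$

Proof: Choose a prior $\pi$ with $H_b(\mathcal E,\pi)=\varepsilon(\mathcal E)$ and put $\mu=r\pi$. Then $\int\max_i\mu_ip_i\,d\nu=1$. So the product of $\nu$ and Lebesgue measure is a probability measure on $\{(x,u):0<u<\max_i\mu_ip_i(x)\}$. On this space define
$$S(x,u)=\{i:u<\mu_ip_i(x)\}.$$
Then $\Pr(i\in S)=\mu_i$ and $\mathbb E|S|=r$. For fixed $x$ we have $\int v_{S(x,u)}\,du\le(w_ip_i(x))_i$, and the integrand is a step function. Monotonicity and superadditivity give
$$f\big((w_ip_i(x))_i\big)\ge\int f(v_{S(x,u)})\,du .$$
Now integrate over $x$. *q.e.d.*

The next two lemmas are about functions of one variable.

**Lemma 3.2** *The function $g(x)=-(1-x)\log(1-x)$ satisfies $0\le g(x)\le x$ on $[0,1]$. If $0<\sigma\le1$, $0\le x\le x'$ and $x+x'\le\sigma$, then*
$$g(x')-g(x)\ge\Big(1-\frac{\sigma}{2-\sigma}\Big)(x'-x).$$

Proof: The derivative $g'(x)=1+\log(1-x)$ is at most $1$, decreasing and concave. The first assertion follows. The mean of $g'$ over $[x,x']$ does not increase when the interval is moved to the right until its centre is $\sigma/2$. By concavity it does not increase when the interval is then widened to $[0,\sigma]$. So this mean is at least $g(\sigma)/\sigma$. Finally use $-\log(1-\sigma)\ge2\sigma/(2-\sigma)$. *q.e.d.*

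For $0<t<1$ and $a>0$ put
$$\alpha(t)=-\frac{\log(1-t)}{t},\qquad\beta(t)=\alpha(1-t),$$
$$w_1(t)=\exp\Big(-a\,\frac{h(t,1-t)}{t}\Big),\qquad w_2(t)=w_1(1-t),\qquad\Psi_a=w_1+w_2 .$$
The function $\alpha$ increases and $\beta$ decreases. Let
$$a_1=\frac{2\log2-1}{2(\log2)^2}=0.40201\ldots$$

**Lemma 3.3** *The function*
$$\theta(t)=\frac{1}{(1-2t)(\alpha+\beta)}\,\log\frac{(1-t)\alpha}{t\beta}$$
*decreases strictly on $(0,\frac12)$ from $1$ to $a_1$. On this interval $\Psi_a'(t)$ has the sign of $\theta(t)-a$.*

Proof: Differentiation gives
$$\Psi_a'(t)=a\Big(\frac{w_1\alpha}{t}-\frac{w_2\beta}{1-t}\Big).\tag{5}$$
Since $h(t,1-t)=t(1-t)(\alpha+\beta)$, we have $\log(w_2/w_1)=a(1-2t)(\alpha+\beta)$. This proves the statement about the sign.

Put $\ell=\log\frac{1-t}{t}$, $A=\log\frac{(1-t)\alpha}{t\beta}$ and $B=(1-2t)(\alpha+\beta)$, so that $\theta=A/B$. Then $A=0$ at $\ell=0$, and
$$\frac{dA}{d\ell}=2-\frac1\alpha-\frac1\beta=2-\int_0^1\big(t^x+(1-t)^x\big)\,dx .$$
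The integral is strictly concave in $t$ and symmetric about $\frac12$. So $dA/d\ell$, and with it $A/\ell$, increases strictly in $\ell>0$, starting from $2-1/\log2>0$.

Now let $u=1-2t$ and $\rho_u(z)=1/(1-u^2z^2)$. We have $\alpha=\int_0^1\frac{2\,dz}{(1+z)(1+uz)}$, the same formula for $\beta$ with $-u$ in place of $u$, and $\ell=2u\int_0^1\rho_u\,dz$. Hence
$$\frac B\ell=\int_0^1\frac{2}{1+z}\,\rho_u(z)\,dz\Big/\int_0^1\rho_u(z)\,dz .$$
For $u<u'$ the ratio $\rho_{u'}/\rho_u$ increases in $z$, whereas $2/(1+z)$ decreases. So $B/\ell$ decreases in $\ell$, starting from $2\log2$. This gives the monotonicity of $\theta$ and its limit at $\frac12$. As $t\to0$, both $A$ and $B$ are asymptotic to $\log(1/t)$. *q.e.d.*

## 4 Convergence

In this section $n$ is fixed and $\varepsilon(\mathcal E_k)\to0$, which is assumption A of [7]. As in [7], two functions $f,f_0$ are called exponentially equivalent if for each $\gamma\in(0,1)$ there is a constant $A$ with $f\le Af_0^\gamma$ and $f_0\le Af^\gamma$ on $Prob_n$.

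Theorem 5.5 of [7] identifies the exponential rate of $M_f-C_f(\mathcal E_k)$ provided that $f$ has no maximum on the boundary of the simplex. For boundary maxima a result is quoted there for product experiments only. Parts a) and b) below refine the argument of [7], and they need no such restriction.

**Theorem 4.1** *Let $f\ge0$ be continuous with $f(e_i)=0$ for all $i$, and let $K=\{\lambda\in Prob_n:f(\lambda)=M_f\}$. Suppose $\varepsilon(\mathcal E_k)\to0$ and put*
$$G_k=M_f-C_f(\mathcal E_k),\qquad H_k=\min_{\lambda\in K}H_f(\mathcal E_k,\lambda).$$

*a) If $f$ is concave, then $(1-o(1))H_k\le G_k\le H_k$.*

*b) If $f$ is exponentially equivalent to a concave function, then $\sqrt[k]{G_k}-\sqrt[k]{H_k}\to0$.*

*c) If $f$ is concave, then $G_k\ge(\kappa_f-o(1))\,\varepsilon(\mathcal E_k)$, where*
$$\kappa_f=\inf\frac{1}{|S|-1}\,f\Big(\sum_{i\in S}\frac{\lambda_i}{\pi_i}e_i\Big).$$
*The infimum extends over all $\lambda\in K$ and all priors $\pi$ whose support $S$ has at least two elements. No larger constant is valid for all sequences.*

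Proof: Using a prior from $K$ in the definition of $C_f$ shows $G_k\le H_k$. For each $\gamma>0$ compactness gives a constant $A$ with $f\le\gamma+Ab$ on $Prob_n$. Hence $H_k\to0$. Let $\lambda^{(k)}$ attain $C_f(\mathcal E_k)$. Then
$$G_k=\big(M_f-f(\lambda^{(k)})\big)+H_f(\mathcal E_k,\lambda^{(k)}),$$
and both terms are nonnegative. So all limit points of $(\lambda^{(k)})$ belong to $K$. It suffices to prove a) and b) along subsequences on which $\lambda^{(k)}\to\lambda\in K$. There $\lambda^{(k)}\ge t_k\lambda$ with $t_k\to1$.

a) By remark 2.2,
$$G_k\ge H_f(\mathcal E_k,\lambda^{(k)})\ge t_kH_f(\mathcal E_k,\lambda)\ge t_kH_k .$$

b) Let $f_0$ be the concave function. Jensen's inequality gives $H_f\le AH_{f_0}^\gamma$ and $H_{f_0}\le AH_f^\gamma$ at every prior. As soon as $t_k\ge\frac12$ we obtain
$$G_k\le H_k\le A\big(2H_{f_0}(\mathcal E_k,\lambda^{(k)})\big)^\gamma\le A(2A)^\gamma G_k^{\gamma^2}.$$
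Take $k$-th roots, let $k\to\infty$, and then let $\gamma\to1$.

c) Apply proposition 3.1 with $w=\lambda\in K$. For each value of $S$ the prior $\pi=\mu_S/\|\mu_S\|$ shows that $f(v_S)\ge\kappa_f(|S|-1)/r$, because $\|\mu_S\|\le r$. Thus every experiment satisfies
$$H_f(\mathcal E,\lambda)\ge\kappa_f\frac{r-1}{r}=\kappa_f\,\varepsilon(\mathcal E).$$
Together with a) this gives the inequality.

Conversely fix $\lambda,\pi,S$ as in the infimum and a small $a>0$. Let each parameter $i\in S$ produce one common symbol with probability $a/\pi_i$, and let the observation reveal the parameter in all other cases. Then
$$M_f-C_f(\mathcal E)\le H_f(\mathcal E,\lambda)=af\Big(\sum_{i\in S}\frac{\lambda_i}{\pi_i}e_i\Big),\qquad\varepsilon(\mathcal E)\ge H_b(\mathcal E,\pi)=a(|S|-1).$$
Since $\varepsilon(\mathcal E)\to0$ as $a\to0$, the constant cannot be increased. *q.e.d.*

**Remark 4.2** The priors in $K$ cannot in general be replaced by strictly positive ones. The concave function $f(z)=3\min(z_1,z_2)+\min(z_3,z_1+z_2)$ vanishes only at the vertices of $Prob_3$, and $K=\{(\frac12,\frac12,0)\}$. By a) the gap $G_k$ is asymptotic to $\frac32\int\min(p_1,p_2)\,d\nu$, however slowly the third parameter is identified.

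## 5 Comparing capacity and deficiency

For the Shannon capacity no passage to the limit is needed. Let $\sigma_0=0.30365\ldots$ be the solution of $\sigma^\sigma=1-\sigma$ in $(0,1)$. It is unique, being the zero of the increasing function $\alpha(\sigma)+\log\sigma$. Let $\sigma_1=(1-2a_1)/(1-a_1)=0.3277\ldots$

**Theorem 5.1** *a) Let $n\ge2$ and $0<\varepsilon\le1-1/n$. Put $r=1/(1-\varepsilon)$, $m=\lceil r\rceil$, $\sigma=m-r$ and*
$$C_+(n,\varepsilon)=\log\big(n-m+\Phi(\sigma)\big).$$
*An experiment with $n$ parameters, minimax error $\varepsilon$ and capacity $c$ exists if and only if*
$$C_-(n,\varepsilon)\le c\le C_+(n,\varepsilon).$$

*b) One has $\Phi(0)=1$ and, with $a=(1-\sigma)/(2-\sigma)$,*
$$\Phi(\sigma)=\begin{cases}1+\sigma(1-\sigma)^{(1-\sigma)/\sigma}&\text{if }0<\sigma<\sigma_0,\\[2pt] \max_t\Psi_a(t)=\Psi_a(\theta^{-1}(a))&\text{if }\sigma_0\le\sigma<\sigma_1,\\[2pt] 2^{\sigma/(2-\sigma)}&\text{if }\sigma_1\le\sigma<1.\end{cases}$$

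The upper bound rests on two reductions. The first leads from an arbitrary experiment to an exclusion experiment, the second from there to a dichotomy.

**Lemma 5.2** *Let $\varepsilon(\mathcal E)=\varepsilon>0$, and let $r,m,\sigma$ be as in the theorem. Then $D(\mathcal E)\ge D(\mathcal X_\eta)$ for some $\eta\in\mathbb R^m_+$ with $\|\eta\|=\sigma$.*

Proof: Let $w$ attain the minimum in (2), and take $S,\mu,v$ from proposition 3.1. Since $\mu_i\le1$ and $\|\mu\|=r$, at least $m$ indices have $\mu_i>0$. Among these choose a set $J$ of $m$ indices with the smallest values $v_i$. Put
$$d=h\big(\|v_J\|,\max_{j\in J}v_j\big),\qquad d_i=h(\|v_J\|-v_i,v_i)\le d\quad(i\in J).$$

For each value of $S$ which has positive probability choose sets $T$ and $S'$ with
$$S\cap J\subset T\subset J,\qquad S\cap J\subset S'\subset S,\qquad|T|=|S'|=\min(|S|,m).$$
Every $i\in S\setminus J$ has $v_i\ge\max_{j\in J}v_j$. Hence $v_{S'}$ dominates a permutation of $v_T$, so that $h(v_{S'})\ge h(v_T)$ and $\|v_{S'}\|\ge\|v_T\|$. If $S\ne S'$, then $T=J$. In this case, by (1), adding the elements of $S\setminus S'$ one by one increases $h$ by at least $d$ each time. On the other hand, adding an element $i\in J$ to a subset of $J\setminus\{i\}$ increases $h$ by at most $d_i$. Therefore
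$$h(v_S)\ge h(v_T)+d\,(|S|-|T|)\ge h(v_J)-\sum_{i\in J\setminus T}d_i+d\,(|S|-|T|).\tag{6}$$

For $i\in J$ let $\eta_i'=\Pr(i\notin T)$. Then $\eta'_i\le1-\mu_i$ and
$$\sum_{i\in J}\eta_i'=m-\mathbb E|T|=\sigma+\mathbb E(|S|-|T|)\ge\sigma .$$
Choose $0\le\eta_i\le\eta_i'$ with $\sum_{i\in J}\eta_i=\sigma$. Taking expectations in (6) gives
$$H_h(\mathcal E,w)\ge h(v_J)-\sum_{i\in J}\eta_i'd_i+d\sum_{i\in J}(\eta_i'-\eta_i)\ge h(v_J)-\sum_{i\in J}\eta_id_i .$$
By (3) the last expression is $H_h(\mathcal X_\eta,w')$, where $w_i'=(1-\eta_i)v_i\ge w_i$ for $i\in J$. By monotonicity and $\varphi\ge0$ we conclude
$$D(\mathcal E)\ge\sum_{i\in J}\varphi(w_i)+H_h\big(\mathcal X_\eta,(w_i)_{i\in J}\big)\ge D(\mathcal X_\eta).$$
*q.e.d.*

**Lemma 5.3** *For all $m\ge2$ and $0\le\sigma<1$ one has $\Phi_m(\sigma)=\Phi(\sigma)$.*

Proof: By remark 2.7 it suffices to show $\Phi_m(\sigma)\le\Phi_{m-1}(\sigma)$ for $m\ge3$ and $\sigma>0$. Write nonzero weights as $w_i=e^c(1-\eta_i)y_i$ with $c\in\mathbb R$ and $y\in Prob_m$. With $g$ from lemma 3.2 put
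$$s=\sum_iy_i\eta_i\le\sigma,\qquad U=\sum_i\big(y_ig(\eta_i)+\eta_ig(y_i)\big)\in[0,2s].$$
Formula (3) reads $H_h(\mathcal X_\eta,w)=-e^c\sum_i\big((1-\eta_i)y_i\log y_i+\eta_ig(y_i)\big)$. It follows that
$$m-\sum_i\varphi(w_i)-H_h(\mathcal X_\eta,w)=e^c\big((1-s)(1-c)+U\big)=e^c\Big(1-c+\sum_i\tau(y_i,\eta_i)\Big),\tag{7}$$
where $\tau(y,\eta)=(c-1)y\eta+yg(\eta)+\eta g(y)$. By lemma 2.3, $\Phi_m(\sigma)$ is the maximum of (7) over $c$, $y$ and $\eta$ with $\|\eta\|=\sigma$. Fix a maximizer, and put $\xi=\sigma/(2-\sigma)\in(0,1)$.

First we show $c>\xi$. Optimality in $c$ gives $c=U/(1-s)\ge0$ and $\Phi_m(\sigma)=(1-s)e^c$. From $c(1-s)\le2s$ we get $1-s\le1/(1+c/2)$. So by remark 2.7
$$\xi\log2\le c-\log(1+c/2).$$
For $0\le c\le1$ the right side is at most $c(1-\log\frac32)$, by convexity. Since $1-\log\frac32<\log2$, the inequality $c\le\xi$ is impossible.

Next we show that $y$ and $\eta$ are similarly ordered. Suppose $y_i<y_j$ and $\eta_i>\eta_j$. Exchanging $\eta_i$ and $\eta_j$ changes the sum in (7) by
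$$(c-1)(y_j-y_i)(\eta_i-\eta_j)+(y_j-y_i)\big(g(\eta_i)-g(\eta_j)\big)+(\eta_i-\eta_j)\big(g(y_j)-g(y_i)\big).$$
Apply lemma 3.2 to $\eta_j,\eta_i$, and with $1$ in place of $\sigma$ to $y_i,y_j$. It shows that the change is at least $(c-\xi)(y_j-y_i)(\eta_i-\eta_j)>0$, which contradicts maximality. We may therefore assume $y_1\le\dots\le y_m$ and $\eta_1\le\dots\le\eta_m$.

Finally we merge the first two parameters into one, with $y'=y_1+y_2$ and $\eta'=\eta_1+\eta_2$. Since $m\ge3$, the ordering implies $y'+y_i\le1$ and $\eta'+\eta_i\le\sigma$ for $i=1,2$. So lemma 3.2 applies again and gives
$$\begin{aligned}&\tau(y',\eta')-\tau(y_1,\eta_1)-\tau(y_2,\eta_2)\\&\quad=(c-1)(y_1\eta_2+y_2\eta_1)+\sum_{i=1}^2y_i\big(g(\eta')-g(\eta_i)\big)+\sum_{i=1}^2\eta_i\big(g(y')-g(y_i)\big)\\&\quad\ge(c-\xi)(y_1\eta_2+y_2\eta_1)\ \ge\ 0 .\end{aligned}$$
Thus the merged system, which has $m-1$ parameters, yields at least the same value in (7). *q.e.d.*

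Proof of theorem 5.1: a) Let $\varepsilon(\mathcal E)=\varepsilon$. The two lemmas give $D(\mathcal E)\ge m-\Phi(\sigma)$, which means $C(\mathcal E)\le C_+(n,\varepsilon)$. Let $\varepsilon_0\le\varepsilon$ be the Bayes error under the uniform prior. By Fano's inequality [1] the corresponding equivocation is at most $h(\varepsilon_0,1-\varepsilon_0)+\varepsilon_0\log(n-1)$. Hence $C(\mathcal E)\ge C_-(n,\varepsilon_0)\ge C_-(n,\varepsilon)$.

For the converse let $(\eta_1,\eta_2)$ attain $\Phi(\sigma)$, and put $\eta=(\eta_1,\eta_2,0,\dots,0)\in\mathbb R_+^m$. Let $\mathcal E^*$ consist of $\mathcal X_\eta$ and $n-m$ point masses at new, distinct points. By (4) and lemmas 2.3 and 5.3, it has minimax error $\varepsilon$ and capacity $C_+(n,\varepsilon)$. The lower end is attained by $\mathcal S_\varepsilon$.

Now let $C_-(n,\varepsilon)<c<C_+(n,\varepsilon)$, and choose $\varepsilon'<\varepsilon$ with $C_-(n,\varepsilon')=c$. We join $\mathcal E^*$ to $\mathcal S_{\varepsilon'}$ by a path of experiments on the disjoint union of their finite sample spaces. First take the mixtures $(1-t)\mathcal E^*+t\mathcal S_0$, $0\le t\le1$, whose equivocation is $1-t$ times that of $\mathcal E^*$. Then take $\mathcal S_t$, $0\le t\le\varepsilon'$. Along this path the capacity $C$ is at least $c>0$.

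At each point of the path replace the observation by a new symbol with probability $1-c/C$, independently of everything else. This multiplies the capacity by $c/C$ and cannot decrease the minimax error. The new path has constant capacity $c$. Its minimax error is at least $\varepsilon$ at the start and equals $\varepsilon'$ at the end. Capacity and minimax error are continuous functions of the transition matrix, so the value $\varepsilon$ is attained on the way.

b) Let $0<\sigma<1$, so that $0<a<\frac12$. By (2) and (3), $2-\Phi(\sigma)$ is the minimum of
$$F=\varphi(w_1)+\varphi(w_2)+(1-\sigma)\,h(w_1/\mu_1,w_2/\mu_2)$$
over $w\in\mathbb R_+^2$ and positive $\mu_1,\mu_2$ with sum $2-\sigma$, under the constraint
$$\max(\mu_1,\mu_2)\le1.\tag{8}$$
Since $\Phi(\sigma)>1$ and $\varphi(0)=1$, minimizers have $w_1,w_2>0$. For such $w$ we replace $\mu$ by the coordinate $t\in(0,1)$ determined by
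$$\mu_1:\mu_2=\frac{w_1}{t}:\frac{w_2}{1-t}.$$
This change of coordinates is a homeomorphism, and it gives
$$F=\varphi(w_1)+\varphi(w_2)+a\,h(t,1-t)\Big(\frac{w_1}{t}+\frac{w_2}{1-t}\Big).$$

Disregard (8) for the moment. For fixed $t$ the function $F$ is strictly convex in $w$, with minimum $2-\Psi_a(t)$ at $(w_1(t),w_2(t))$. So the local minima of $F$ correspond to the local maxima of $\Psi_a$. By lemma 3.3 and symmetry these are the points $t_a$ and $1-t_a$, where $t_a=\frac12$ if $a\le a_1$ and $t_a=\theta^{-1}(a)$ otherwise. They are global maxima.

If these points satisfy (8), then $\Phi(\sigma)=\Psi_a(t_a)$. If they do not, then the constrained minimum has $\max(\mu_1,\mu_2)=1$, and $\Phi(\sigma)$ is the value of the Z-channel in remark 2.7. It remains to decide which case occurs.

If $\sigma\ge\sigma_1$, that is $a\le a_1$, then $\mu_1=\mu_2<1$ and $\Psi_a(\frac12)=2^{1-2a}=2^{\sigma/(2-\sigma)}$.

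Let $\sigma<\sigma_1$. At $t_a<\frac12$ formula (5) gives $\mu_1\alpha=\mu_2\beta$, where $\alpha<\beta$. Since $\mu_1+\mu_2=1/(1-a)$, condition (8) is equivalent to
$$\theta(t_a)=a\le\frac{\alpha}{\alpha+\beta}(t_a).$$
The function $\theta$ decreases strictly and $\alpha/(\alpha+\beta)$ increases. At $t=\sigma_0$ we have $\log(1-t)=t\log t$, hence $\alpha=-\log t=(1-t)\beta$ and
$$\theta(\sigma_0)=\frac{\alpha}{\alpha+\beta}(\sigma_0)=\frac{1-\sigma_0}{2-\sigma_0}.$$
So (8) holds if and only if $t_a\ge\sigma_0$. This means $a\le(1-\sigma_0)/(2-\sigma_0)$, or $\sigma\ge\sigma_0$. *q.e.d.*

**Remark 5.4** The classical bound $e^{C}\le\int\max_ip_i\,d\nu$ (cf. [9]), combined with $H_b(\mathcal E,(1,\dots,1))\ge H_b(\mathcal E,\mu)=r-1$, gives the upper bound with $1+\sigma$ in place of $\Phi(\sigma)$. That is exact only when $r$ is an integer. For $\varepsilon\to0$ it underestimates the smallest gap by the factor $4\log2$.

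Near complete information the theorem takes a simple form. It answers the question of Krob and v. Weizsäcker in the generality of their theorem, that is, without a product structure.

**Corollary 5.5** *Let $n\ge2$ and $0\le\varepsilon\le a_1$. The values of $\log n-C(\mathcal E)$ over all experiments with $n$ parameters and deficiency $\delta=2\varepsilon$ form the interval*
$$\Big[-\log\Big(1-\frac2n(1-4^{-\varepsilon})\Big),\ \ h(\varepsilon,1-\varepsilon)+\varepsilon\log(n-1)\Big].\tag{9}$$
*In particular, for fixed $n$ and $\delta\to0$ the ratio $(\log n-C)/\delta$ takes exactly the values between two bounds of the form*
$$\frac{2\log2}{n}+o(1)\qquad\text{and}\qquad\frac12\log\frac1\delta+O(1).$$

Proof: For $\varepsilon=0$ the measures are mutually singular. Otherwise $m=2$, $a=\varepsilon$ and $\Phi(\sigma)=2^{1-2\varepsilon}$. *q.e.d.*

Since (9) holds for every $n$, the parameter set may vary along the sequence.

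**Corollary 5.6** *Let $n_k\ge2$ and $\frac1k\log n_k\to R<\infty$. Consider all sequences $(\mathcal E_k)$ such that $\mathcal E_k$ has $n_k$ parameters and the deficiencies $\delta_k$ tend to $0$. The possible limits $(x,y)$ of*
$$\Big(\sqrt[k]{\delta_k},\ \sqrt[k]{\log n_k-C(\mathcal E_k)}\Big)$$
*are precisely the pairs with $0\le x\le1$ and $e^{-R}x\le y\le x$. Thus the two rates agree for all such sequences if and only if $R=0$.*

Proof: The left end $L$ of (9) lies between $2\varepsilon/n$ and $4\varepsilon/n$. The right end $L'$ lies between $\varepsilon$ and $\varepsilon\log(en/\varepsilon)$. If $\sqrt[k]{\delta_k}\to x$, their $k$-th roots therefore tend to $e^{-R}x$ and $x$, which proves necessity. Conversely take $\delta_k=x^k/k$ for large $k$ and fix $s\in[0,1]$. By corollary 5.5 the gap can be chosen equal to $L^{1-s}(L')^{s}$. This gives $y=e^{-(1-s)R}x$. *q.e.d.*

**Example.** The table shows the range of the capacity for $n=3$.

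| $\varepsilon$ | 0.01 | 0.1 | 0.3 | 0.45 | 0.5 | 0.6 |
|---|---|---|---|---|---|---|
| $C_-(3,\varepsilon)$ | 1.036 | 0.704 | 0.280 | 0.099 | 0.059 | 0.010 |
| $C_+(3,\varepsilon)$ | 1.089 | 1.008 | 0.841 | 0.729 | 0.693 | 0.231 |

In the first three columns the maximum is attained by an erasure channel together with one perfectly identified parameter. At $\varepsilon=0.45$ a Z-channel takes the place of the erasure channel, and at $\varepsilon=0.5$ its two measures coincide. At $\varepsilon=0.6$ the exclusion experiment with $\eta=(\frac14,\frac14,0)$ is extremal. Its third parameter contributes nothing to the capacity, but it carries the largest weight in the least favourable prior $(0.3,0.3,0.4)$.
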